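# Optimal measurement time for testing many entangled pairs in the Poisson distribution framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fidelity test of Hayashi, Tomita and Matsumoto records only the number of events behind a product filter. This test is studied for a target of $m$ Bell pairs, with filters that factorize over all $2m$ qubits and with arbitrarily correlated errors. Without dark counts, the optimal worst-case asymptotic variance is of order $(5/2)^m$. It is shown that, for fixed thresholds $0<F_0<F_1<1$ and fixed flux, dark count rate and risk, the time needed to separate $F\le F_0$ from $F\ge F_1$ is $\exp[(\Gamma\tau+o(1))\sqrt m]$. A one-stage design attains this value, and no adaptive design improves it. The factor $\tau$ depends only on the ratio of the two infidelities. The constant $\Gamma$ is given by an elliptic integral, and is about $1.447$ without dark counts and $2.184$ with them. For large $m$, coincidence vectors outperform anti-coincidence vectors, which reverses the ranking known for one pair of high fidelity.

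## I. Introduction

A source of entanglement is useful only when its quality has been certified with a controlled risk of error. In many optical experiments the data available for this purpose are counts behind a filter. An event blocked by the filter then looks the same as the absence of an event, so the usual analysis of a POVM on a known number of copies does not apply.

Hayashi, Tomita and Matsumoto [1] formulated this situation as the Poisson distribution framework. For one Bell pair, they divided the measurement time among coincidence, anti-coincidence and total flux measurements so as to minimize the asymptotic variance. They found that the anti-coincidence measurement is the better one when the flux is known and the fidelity exceeds $1/4$. They also proposed a two-stage design. The designs were demonstrated in [2].

In this paper, we ask how far such optimization can be carried when the target consists of $m$ Bell pairs. Examples are several pairs emitted together, and one photon pair entangled in $m$ degrees of freedom [3]. Each qubit has its own filter, and an event is counted when it passes all of them. The errors of different pairs may be correlated. In the POVM framework, local measurements estimate this fidelity from a number of copies independent of $m$ [4, 5].

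The Poisson distribution framework behaves differently. If the asymptotic variance is the criterion and dark counts are absent, the optimal worst-case cost is of order $(5/2)^m$. For a test between two fixed fidelities below one, we construct a time allocation whose cost is exponential only in $\sqrt m$. We prove a lower bound for all adaptive designs with the same constant in the exponent. The results are asymptotic in $m$, with the flux and the dark count rate held fixed.

Since the constant is exact, designs can be compared. Let the total flux measurement be available on each pair. Without dark counts, the exponents for anti-coincidence vectors, coincidence vectors and arbitrary product filters are in the ratio $2.029:1.586:1.447$. The last value is attained with the three measurements of [1]. Any positive dark count rate, however small, raises it to $2.184$. We also show that a fixed threshold can be certified in time polynomial in $m$ exactly when the sources that must pass have infidelity $O((\log m)^2/m)$.

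The scale $\sqrt m$ comes from earlier work. Linial and Nisan [6] found it in approximate inclusion-exclusion, and Nisan and Szegedy [7] in the approximate degree of the AND function. The size of the coefficients of approximating polynomials was studied in [8, 9]. These coefficient bounds leave constant or logarithmic factors in the exponent, and so cannot distinguish the designs above.

Our reduction of testing to a linear extremal problem follows the duality method of Donoho and Liu [10] and of Juditsky and Nemirovski [11]. Its combination with the three-lines theorem was used for population recovery in [12]. To our knowledge, neither the $m$-pair problem nor the exact exponent of the corresponding extremal problem has been treated before. The main new step identifies a domain of complex error rates whose conformal geometry determines the measurement time.

Section II gives the formulation and the main result. Section III treats the asymptotic variance. Section IV reduces the choice of a design to an extremal problem, and Section V solves that problem asymptotically. Section VI compares the designs. The appendices contain the lemmas used in the optimization.

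## II. Testing scheme for $m$ pairs

### A. Formulation

Let $\Phi$ be the projection onto $(|HH\rangle+|VV\rangle)/\sqrt2$. The source emits copies of an unknown state $\sigma$ of $m$ pairs of qubits, whose fidelity is $F=\operatorname{Tr}\sigma\Phi^{\otimes m}$. A *filter* is an operator
$$E=\bigotimes_{l=1}^m(A_l\otimes B_l),\qquad 0\le A_l,B_l\le I,$$
where each $A_l$ and $B_l$ acts on one qubit. Holding $E$ for a time $t$ gives a count with distribution $\mathrm{Poi}((\lambda\operatorname{Tr}E\sigma+\delta)t)$. Here $\lambda>0$ is the flux, and $\delta\ge0$ is the known dark count rate. Neither depends on $m$.

A *design* of duration $t$ consists of any finite number of periods, of total length at most $t$. The filter and the length of each period may depend on earlier counts and on random numbers. If they are fixed in advance, the design is called *one-stage*. As in [1], changing the filter takes no time.

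We test
$$H_0:F\le F_0\quad\text{versus}\quad H_1:F\ge F_1,\qquad r:=\frac{1-F_1}{1-F_0},$$
where $0<F_0<F_1<1$. For $0<\alpha<1/2$, let $T_m$ be the infimum of the durations for which both error probabilities can be kept at most $\alpha$ for all states in the two hypotheses.

We consider three classes of filters. The pairs $D,X$ and $R,L$ denote the diagonal and circular polarizations.

- **Class A.** Each $A_l\otimes B_l$ is $I$ (total flux) or projects onto an anti-coincidence vector $|HV\rangle,|VH\rangle,|DX\rangle,|XD\rangle,|RR\rangle,|LL\rangle$.
- **Class C.** Each $A_l\otimes B_l$ is $I$ or projects onto a coincidence vector $|HH\rangle,|VV\rangle,|DD\rangle,|XX\rangle,|RL\rangle,|LR\rangle$.
- **Class P.** All filters are allowed.

### B. Averaged filters

The averages of the six anti-coincidence projections and of the six coincidence projections are [1]
$$E_a=\frac{I-\Phi}{3},\qquad E_c=\frac{I+2\Phi}{6}.$$
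Let $E_{ij}$ be the average of $E_a^{\otimes i}\otimes E_c^{\otimes j}\otimes I^{\otimes(m-i-j)}$ over all permutations of the pairs. It is realized by dividing the time equally among finitely many filters and adding their counts. Let $S$ be the set of available indices. It consists of all $(i,j)$ with $i+j\le m$, subject to $j=0$ in class A and to $i=0$ in class C.

Let $\Pi_n$ project onto the subspace in which exactly $n$ pairs are orthogonal to $\Phi$, and put $\sigma_n=\Pi_n/\operatorname{Tr}\Pi_n$. Then $E_{ij}=\sum_ne_{ij}(n)\Pi_n$ with $e_{ij}(n)\ge0$. For any state $\sigma$, the distribution $\nu(n)=\operatorname{Tr}\Pi_n\sigma$ satisfies
$$F=\nu(0),\qquad \operatorname{Tr}E_{ij}\sigma=\nu\cdot e_{ij}.$$

On the states $\sigma_n$, every filter $E$ of the class acts as a mixture of averaged filters:
$$\operatorname{Tr}E\sigma_n=\sum_{(i,j)\in S}p_{ij}e_{ij}(n),\qquad p_{ij}\ge0,\quad\sum p_{ij}\le1,\tag{1}$$
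where $p_{ij}$ does not depend on $n$.

To see this, note that the left side is multilinear in the points $(\operatorname{Tr}E_l\Phi,\operatorname{Tr}E_l(I-\Phi)/3)$, where $E_l=A_l\otimes B_l$. By convexity we may take $A_l$ and $B_l$ to be projections. The point is then $(0,0)$, $(1,1)$, $(\frac12,\frac12)$, or $(s,\frac{1-s}3)$ with $0\le s\le\frac12$. Each is a convex combination of the points of $0,I,E_a,E_c$. Anti-coincidence vectors have $s=0$, and coincidence vectors have $s=\frac12$. The permutation invariance of $\sigma_n$ now gives (1).

For $u\in\mathbb C$, put $\omega_u=(1-u)\Phi+u(I-\Phi)/3$ and
$$x(u)=\operatorname{Tr}E_a\omega_u=\frac u3,\qquad y(u)=\operatorname{Tr}E_c\omega_u=\frac12-\frac u3.$$
For $0\le u\le1$, the operator $\omega_u$ is the state of one pair with error rate $u$. With $b_n(u)=\binom mnu^n(1-u)^{m-n}$, we have $\omega_u^{\otimes m}=\sum_nb_n(u)\sigma_n$. Hence
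$$\sum_{n=0}^m e_{ij}(n)b_n(u)=x(u)^iy(u)^j.\tag{2}$$

### C. Main result

To each case we assign a domain $\Omega$ in the complex $u$-plane:
$$
\begin{array}{c|c|c}
\text{class}&\delta=0&\delta>0\\\hline
\mathrm A&|x|^2<\frac13&|x|<1\\
\mathrm C&|y|^2<\frac12&|y|<1\\
\mathrm P&|x|^2<\frac13,\ \ |x|^2+|y|^2<\frac12&|x|<1,\ \ |y|<1
\end{array}\tag{3}
$$
Each inequality defines a disc with real center that contains $[0,1]$. Let $\chi$ be the conformal map of $\Omega$ onto the unit disc with $\chi(0)=0$ and $\chi'(0)>0$. Put $\kappa=\chi(1)\in(0,1)$ and
$$\Gamma=K'\sqrt{\frac{\kappa}{\chi'(0)}},\qquad K'=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-(1-\kappa^2)\sin^2\theta}}.\tag{4}$$

We call a function $g$ *$r$-admissible* if $g(0)=1$ and $0\le g(n)\le1-r$ for every positive integer $n$ in its domain. For an entire function $f$, put
$$\operatorname{tp}f=\limsup_{|z|\to\infty}\frac{\log|f(z)|}{\sqrt{|z|}}.$$
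Let $\tau(r)$ be the infimum of $\operatorname{tp}f$ over the $r$-admissible entire functions that are real on $\mathbb R$.

**Theorem.** *Fix a class of filters, $\lambda>0$, $\delta\ge0$, $0<\alpha<1/2$ and $0<F_0<1$. If $F_1\in(F_0,1)$ is fixed, then*
$$\lim_{m\to\infty}\frac{\log T_m}{\sqrt m}=\Gamma\,\tau(r).\tag{5}$$
*If $F_1$ depends on $m$ so that $r\to0$ and $rm\to\infty$, then*
$$\bigl|\log T_m-2\Gamma\sqrt{rm}\bigr|\le o(\sqrt{rm})+6\log m.\tag{6}$$
*In both cases the upper bound is attained by a one-stage design whose time fractions and decision rule do not depend on $\lambda$.*

Appendix C shows that $\tau$ is positive, continuous and nondecreasing on $(0,1)$, and that
$$\tau(r)\le2\operatorname{artanh}\sqrt r,\quad\text{with equality at }r=\tanh^2\frac{\pi}{2\sqrt N},\ \ N=1,2,\dots,\tag{7}$$
$$\tau(r)=\sqrt{8\log\frac1{1-r}}+O(1)\qquad(r\to1).\tag{8}$$

## III. Design based on the asymptotic variance

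We first examine the criterion of [1], with $\delta=0$ and $\lambda$ known.

Since $\Phi=2E_c-E_a$, we can write $\Phi^{\otimes m}=\sum_wc_wE_w$. Here $w\in\{a,c\}^m$, and $E_w$ is the corresponding tensor product. We have $\sum_wc_w^2=5^m$ and $\sum_wE_w=2^{-m}I$. Allocate the time $t_w=5^{-m}c_w^2t$ to $E_w$, and let $k_w$ be its count. Then $\sum_wc_wk_w/(\lambda t_w)$ is an unbiased estimator of $F$, and for every state its variance is
$$\frac{(5/2)^m}{\lambda t}.$$

No design improves this order. Put $\omega=\omega_{3/10}$ and $W=\sqrt{2/5}\,\omega_{-3/2}$. Then $(\operatorname{Tr}EW)^2\le\operatorname{Tr}E\omega$ for $E=I,E_a,E_c$, while $\operatorname{Tr}\Phi W=\sqrt{5/2}$. For fixed $F\in(0,1)$ and large $m$, consider
$$\sigma^{(\theta)}=(1-\beta)\Phi^{\otimes m}+\beta\omega^{\otimes m}+\theta\bigl(W^{\otimes m}-(2/5)^{m/2}\omega^{\otimes m}\bigr),$$
where $\beta=(1-F)/(1-0.7^m)$. These are states for small $|\theta|$. At $\theta=0$ the fidelity is $F$, and its derivative is $(1+o(1))(5/2)^{m/2}$.

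At this point, the Fisher information per unit time of each $E_{ij}$ is at most $\lambda(1+(2/5)^{m/2})^2/\beta$. By (1) and convexity, the same holds for every filter. Conditional Fisher informations add over the periods. Hence, for every design, a locally unbiased estimator of the fidelity has variance at least
$$(1-F-o(1))\frac{(5/2)^m}{\lambda t}.$$

A test between two separated thresholds can tolerate a bias. The next section uses this freedom.

## IV. Optimal time allocation

### A. An extremal problem

Put $q_{ij}=\max_{0\le u\le1}x(u)^iy(u)^j$ if $\delta=0$, and $q_{ij}=1$ if $\delta>0$. From (2) and $b_n(n/m)\ge1/(m+1)$, we obtain
$$\max_{[0,1]}x^iy^j\le\max_ne_{ij}(n)\le(m+1)\max_{[0,1]}x^iy^j.\tag{9}$$
The domains (3) satisfy
$$|x(u)^iy(u)^j|\le\sqrt{q_{ij}}\qquad(u\in\Omega,\ (i,j)\in S).\tag{10}$$
For class P with $\delta=0$, this holds because $u'=3|x(u)|^2$ lies in $[0,1]$ and satisfies $x(u')=|x(u)|^2$ and $y(u')\ge|y(u)|^2$. The other cases are immediate.

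For a real function $g$ on $\{0,\dots,m\}$, let $G=\sum_ng(n)b_n$ be its Bernstein polynomial. The map $g\mapsto G$ is a bijection onto the real polynomials of degree at most $m$. By (2), the identity $g=\sum_Sc_{ij}e_{ij}$ is equivalent to $G=\sum_Sc_{ij}x^iy^j$. In particular, such an expansion always exists. We define
$$\|g\|=\min\Bigl\{\sum_{(i,j)\ne(0,0)}|c_{ij}|\sqrt{q_{ij}}\ :\ g=\sum_Sc_{ij}e_{ij}\Bigr\},$$
$$M_m(r)=\min\{\|g\|:g\text{ is }r\text{-admissible}\}.$$
The seminorm vanishes exactly on the constants, so $M_m(r)>0$.

We show that, for $0<r_-<r<r_+<1$,
$$c\,\frac{r-r_-}{m}\,M_m(r_-)^2\le T_m\le C\,\frac{m\,(1+M_m(r_+))^2}{(r_+-r)^2},\tag{11}$$
where $c,C>0$ depend only on $\lambda,\delta,\alpha,F_0$. Below, $\epsilon=1-F_0$.

### B. One-stage design

Let $g$ attain $M_m(r_+)$. Then $\nu\cdot g\le1-r_+\epsilon$ under $H_0$, and $\nu\cdot g\ge1-r\epsilon$ under $H_1$. Let $\theta$ be the midpoint of these two values, and take an optimal expansion $g-\theta=\sum c_{ij}e_{ij}$. Evaluating at $u=0$ and using (10), we get $|c_{00}|\le1+\|g\|$. Thus
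$$N:=\sum_S|c_{ij}|\sqrt{q_{ij}}\le1+2M_m(r_+).$$

Allocate the time
$$t_{ij}=t\,\frac{|c_{ij}|\sqrt{q_{ij}}}{N}$$
to $E_{ij}$, and let $k_{ij}$ be its count. This is a Neyman allocation for the largest possible count rates. We reject $H_0$ when
$$Z=\sum_{c_{ij}\ne0}c_{ij}\Bigl(\frac{k_{ij}}{t_{ij}}-\delta\Bigr)>0.$$

The mean of $Z$ is $\lambda(\nu\cdot g-\theta)$. Under either hypothesis it has the correct sign and modulus at least $\lambda\epsilon(r_+-r)/2$. By (9), the variance of $Z$ is at most $(\lambda(m+1)+\delta)N^2/t$. Chebyshev's inequality gives the upper bound in (11).

### C. Lower bound for adaptive designs

Write $M=M_m(r_-)$. The open convex set $\{\|g\|<M\}$ is disjoint from the convex set of $r_-$-admissible functions. By the separation theorem, there is a real vector $\Delta$ such that
$$|\Delta\cdot g|\le\|g\|/M\ \text{ for all }g,\qquad\Delta\cdot g\ge1\ \text{ for all }r_-\text{-admissible }g.$$
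The first condition implies $\sum_n\Delta(n)=0$.

Let $\Delta_\pm$ be the positive and negative parts of $\Delta$, and put $d_\pm=\sum_{n\ge1}\Delta_\pm(n)$. Then $\Delta(0)=d_--d_+$. Take the admissible $g$ which, for $n\ge1$, equals $1-r_-$ where $\Delta(n)<0$ and vanishes elsewhere. This gives $r_-d_--d_+\ge1$. Therefore $d_-\ge1$ and $d_+\le r_-d_-$.

With $\beta=(r-r_-)\epsilon$, define
$$\nu_0(n)=\frac{\epsilon-\beta}{d_-}\Delta_-(n)+\frac\beta m,\qquad\nu_1(n)=\frac{\epsilon-\beta}{d_-}\Delta_+(n)+\frac\beta m\qquad(n\ge1),$$
and put the remaining probability at $n=0$. Then $\nu_0(0)=F_0$ and $\nu_1(0)\ge1-r_-\epsilon-\beta=F_1$. So the states $\sum_n\nu_0(n)\sigma_n$ and $\sum_n\nu_1(n)\sigma_n$ belong to $H_0$ and $H_1$, respectively. Moreover, $\nu_1-\nu_0=(\epsilon-\beta)\Delta/d_-$.

Let $\mu_0$ and $\mu_1$ be the count rates of these states behind $E_{ij}$. We have $|\mu_1-\mu_0|\le\lambda\sqrt{q_{ij}}/M$. If $\delta>0$, then $\mu_0\ge\delta q_{ij}$. If $\delta=0$, then $\mu_0\ge\lambda F_0\beta q_{ij}/m$ by (9), because $\nu_0(n)\ge F_0\beta/m$ for every $n$. In both cases,
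$$\frac{(\mu_1-\mu_0)^2}{\mu_0}\le\frac{C'm}{(r-r_-)M^2}.\tag{12}$$
By (1) and joint convexity, (12) holds for every filter of the class, with the convention $0/0=0$.

A period of length $s$ contributes the conditional divergence
$$D(\mathrm{Poi}(s\mu_1)\|\mathrm{Poi}(s\mu_0))\le s\,\frac{(\mu_1-\mu_0)^2}{\mu_0}.$$
By the chain rule, the divergence of the whole record of any design of duration $t$ is at most $t$ times the right side of (12). A test with both errors at most $\alpha$ requires a divergence of at least $(1-2\alpha)\log\frac{1-\alpha}\alpha$. This proves the lower bound in (11).

## V. Asymptotic theory

### A. Complex error rates

We use two classical facts [13, Secs. 6.2, 10.2, 11.1].

- **(F1)** An entire function of exponential type less than $\pi$ that is bounded on the positive integers is bounded on $[0,\infty)$ (Cartwright).
- **(F2)** If an entire function $\phi$ has exponential type at most $s$ and $|\phi|\le1$ on $\mathbb R$, then $|\phi(v)|\le e^{s|\operatorname{Im}v|}$ (Phragmén–Lindelöf) and $|\phi''(0)|\le s^2$ (Bernstein).

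Put $h=\Gamma/2$, and let $\operatorname{sn}$ be Jacobi's elliptic function of modulus $\kappa$. Define
$$U(w)=\chi^{-1}\Bigl(\kappa\operatorname{sn}^2\bigl(w\sqrt{\chi'(0)/\kappa}\bigr)\Bigr),\qquad|\operatorname{Im}w|<h.$$
The function $\kappa\operatorname{sn}^2v$ is even and elliptic of order two. It has modulus less than one for $|\operatorname{Im}v|<K'/2$, and it turns into its reciprocal under $v\mapsto v+iK'$. Consequently, $U$ has the following properties.

- It maps the strip $|\operatorname{Im}w|<h$ onto $\Omega$.
- It has a real period $p$, and $U(w)=U(w')$ exactly when $w'\in\pm w+p\mathbb Z$.
- It increases from $0$ to $1$ on $[0,p/2]$, and $U(w)=w^2+O(w^4)$.

*From admissible functions to holomorphic functions.* Let $g$ attain $M_m(r)$. Its Bernstein polynomial satisfies $0\le G\le1$ on $[0,1]$. By (10) and $G(0)=1$, it also satisfies $|G|\le1+2M_m(r)$ on $\Omega$. The three-lines theorem gives
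$$|2G(U(w))-1|\le\bigl(3+4M_m(r)\bigr)^{|\operatorname{Im}w|/h}.\tag{13}$$

*From holomorphic functions to admissible functions.* Let $\psi$ be an even entire function, real on $\mathbb R$, with
$$|\psi(v)|\le\frac{Ce^{s|\operatorname{Im}v|}}{1+|v|^2}.\tag{14}$$
For large $L$, define a function $P$ on $\Omega$ by
$$P(U(w))=\sum_{l\in\mathbb Z}\psi\bigl(L(w+lp)\bigr).$$
The right side is entire, even and $p$-periodic, so $P$ is well defined. It is holomorphic away from the critical values $0$ and $1$ of $U$. It is bounded, and hence is holomorphic at these points too. From (14),
$$\sup_\Omega|P|=O(e^{shL}),\qquad P(U(v/L))=\psi(v)+O(L^{-2}).\tag{15}$$
The second estimate is uniform for $|\operatorname{Re}v|\le Lp/2$ and $|\operatorname{Im}v|\le1$.

If $L=O(\sqrt m)$, then Lemma 3 in Appendix A gives, for large $m$, a real function $g$ with
$$\max_n|g(n)-P(n/m)|\le m^{-2},\qquad\|g\|=O(m^{3/2}e^{shL}).\tag{16}$$
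Below, $w_n\in[0,p/2]$ denotes the solution of $U(w_n)=n/m$.

### B. Fixed thresholds

We prove
$$\lim_{m\to\infty}\frac{\log M_m(r)}{\sqrt m}=h\,\tau(r).\tag{17}$$
Together with (11) and the continuity of $\tau$, this gives (5).

*Lower bound.* Let $s>0$, and suppose that $3+4M_m(r)\le e^{hs\sqrt m}$ for infinitely many $m$. Along a subsequence of these $m$, the minimizers $g_m$ converge pointwise to an $r$-admissible sequence $g$.

Since $|b_n(z/m)|\le e^{|z|}|z|^n/n!$, dominated convergence gives
$$G_m(z_m/m)\to\hat g(z):=e^{-z}\sum_{n\ge0}g(n)\frac{z^n}{n!}\qquad\text{whenever }z_m\to z.\tag{18}$$
Take $z_m=mU(v/\sqrt m)$, which tends to $v^2$. Then (13) yields $|2\hat g(v^2)-1|\le e^{s|\operatorname{Im}v|}$ for all $v\in\mathbb C$. Hence $\operatorname{tp}\hat g\le s$.

By Lemma 4 in Appendix B, the sequence $g$ is interpolated by a real entire function $f$ with $\operatorname{tp}f\le s$. Thus $s\ge\tau(r)$. Since $\tau(r)>0$, the lower bound in (17) follows.

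*Upper bound.* Fix $r'\in(r,1)$ and $\eta>0$. Choose an $r'$-admissible $f$ with $\operatorname{tp}f<\tau(r')+\eta$. The function $f$ has exponential type zero, so $f(v^2)$ is bounded on $\mathbb R$ by (F1). By (F2),
$$\psi(v)=f(v^2)\Bigl(\frac{\sin\eta v}{\eta v}\Bigr)^2$$
satisfies (14) with $s=\tau(r')+3\eta$. The sequence $\psi(\sqrt n)$ is $r'$-admissible.

Take $L=\sqrt m$. For each fixed $n$, we have $Lw_n\to\sqrt n$. Since $U(w)\le Cw^2$ on $[0,p/2]$, both $\psi(Lw_n)$ and $\psi(\sqrt n)$ are $O(1/n)$, uniformly in $m$. Therefore the function $g$ in (16) satisfies
$$\varepsilon_m:=\max_n|g(n)-\psi(\sqrt n)|\to0.$$
For large $m$, the function $(g+\varepsilon_m)/(g(0)+\varepsilon_m)$ is $r$-admissible. So $M_m(r)=O(m^{3/2}e^{sh\sqrt m})$. Letting $\eta\to0$ and $r'\to r$ completes the proof of (17).

### C. Sources of high fidelity

Now let $r\to0$ and $rm\to\infty$. We prove
$$(\Gamma-o(1))\sqrt{rm}\le\log M_m(r)\le(\Gamma+o(1))\sqrt{rm}+\tfrac32\log m.\tag{19}$$
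Then (6) follows from (11) with $r_\pm=(1\pm\eta)r$, by using $r\ge1/m$ and letting $\eta\to0$.

*Lower bound.* In (13), put $\phi(w)=2G(U(w))-1$ and $L=h^{-1}\log(3+4M_m(r))$. Then $|\phi(w)|\le e^{L|\operatorname{Im}w|}$ on the strip, and
$$\phi''(0)=4G'(0)=4m\,(g(1)-g(0))\le-4rm.$$
Cauchy's estimate forces $L\to\infty$. The functions $\phi(v/L)$ form a normal family on every disc. Each limit is entire and bounded by $e^{|\operatorname{Im}v|}$. Applying (F2) to the limits gives $4rm\le(1+o(1))L^2$, which is the required bound.

*Upper bound.* Fix $\eta>0$, and take
$$L=2\sqrt{rm},\qquad\psi(v)=\cos^2\frac v2\,\Bigl(\frac{\sin\eta v}{\eta v}\Bigr)^2.$$
Then (14) holds with $s=1+2\eta$, and $P(0)\ge1$. The function $Q(v)=P(U(v/L))/P(0)$ is even, and is nonnegative on $\mathbb R$. By (15), $Q-\psi\to0$ uniformly on the disc $|v|\le1$ and on $[0,Lp/2]$.

We have $\psi(v)=1-(\frac14+\frac{\eta^2}3)v^2+O(v^4)$. By Cauchy's estimates, there is a $v_0>0$ such that, for all large $m$,
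$$Q(v)\le1-\bigl(\tfrac14+\tfrac3{10}\eta^2\bigr)v^2\qquad(0\le v\le v_0).$$
On $[v_0,Lp/2]$, the function $Q$ stays below a constant less than one. For $n\ge1$, we have $Lw_n\ge Lw_1=(2+o(1))\sqrt r$. Hence, for large $m$,
$$0\le P(n/m)/P(0)\le1-(1+\eta^2)r\qquad(1\le n\le m).$$

Take $g$ from (16). Since $m^{-2}=o(r)$, the function $(g+m^{-2})/(g(0)+m^{-2})$ is $r$-admissible for large $m$. Its seminorm is $O(m^{3/2}e^{(1+2\eta)\Gamma\sqrt{rm}})$. This proves (19), and with it the theorem.

## VI. Comparison of the designs

The maps $\chi$ are elementary. For a disc with center $a$ and radius $R$,
$$\chi(u)=\frac{Ru}{R^2-a^2+au}.$$

In class P the domain is a lens, with corners $a\pm ib$ and real section $(u_-,u_+)$. The function $\theta(u)=\arctan\frac{u-a}b$ maps it onto a vertical strip. Therefore
$$\chi(u)=\frac{\sin(\varphi(u)-\varphi(0))}{\sin(\varphi(u)+\varphi(0))},\qquad\varphi(u)=\frac\pi2\,\frac{\theta(u)-\theta(u_-)}{\theta(u_+)-\theta(u_-)}.$$
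The parameters $(a,b,u_-,u_+)$ are $(\frac54,\frac{\sqrt{23}}4,\frac{3-3\sqrt3}4,\sqrt3)$ for $\delta=0$, and $(\frac34,\frac{3\sqrt{15}}4,-\frac32,3)$ for $\delta>0$. Substitution in (4) gives the following values.

| Filters | Dark counts | $\kappa$ | $\chi'(0)$ | $\Gamma$ |
|---|---|---|---|---|
| A: anti-coincidence and total flux | $\delta=0$ | 0.5774 | 0.5774 | 2.029 |
| C: coincidence and total flux | $\delta=0$ | 0.5657 | 0.9428 | 1.586 |
| P: all product filters | $\delta=0$ | 0.7160 | 1.1626 | 1.447 |
| A | $\delta>0$ | 0.3333 | 0.3333 | 2.529 |
| C | $\delta>0$ | 0.3636 | 0.4444 | 2.214 |
| P | $\delta>0$ | 0.4005 | 0.4667 | 2.184 |

For every fixed pair of thresholds, however close to one, class C is faster than class A by a factor $e^{\Theta(\sqrt m)}$. Allowing both kinds of vectors gains another factor of this order.

As an example, take $r=\tanh^2(\pi/(2\sqrt3))\approx0.518$, so that one infidelity is about half the other. By (7), $\tau=\pi/\sqrt3$. Without dark counts, the limit (5) is $3.68$, $2.88$ and $2.62$ for classes A, C and P, respectively.

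The size of a positive dark count rate does not enter the exponent, but its presence does. The designs use filters whose passing probabilities tend to zero, and behind such filters any fixed dark count rate eventually dominates the noise.

Finally, for fixed $F_0$, the time $T_m$ is nondecreasing in $r$. Applying (6) at $r=K(\log m)^2/m$ for each constant $K>0$, we find that in every class
$$T_m\le m^{O(1)}\quad\Longleftrightarrow\quad1-F_1=O\bigl((\log m)^2/m\bigr).$$

## VII. Conclusion

We have determined the leading exponent of the time needed to test $m$ Bell pairs with single-qubit filters in the Poisson distribution framework. At fixed thresholds, a time allocation over the three measurements of [1] needs the time $\exp[(\Gamma\tau(r)+o(1))\sqrt m]$. Other product filters and further stages of adaptation cannot reduce this exponent.

The bounds concern worst-case states and large $m$, and they do not rank the designs for a given small $m$. The factor $\tau(r)$ is evaluated exactly at the points in (7) and asymptotically at both ends of its range. We have no closed form for it at other values of $r$.

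## Appendix A: Realization of holomorphic functions by filters

Let $\mathcal D$ be one of the discs that define $\Omega$ in (3). Let $\zeta(u)$ be the affine function, increasing on $\mathbb R$, that maps $\mathcal D$ onto the unit disc. Thus $\zeta$ is one of
$$\sqrt3\,x,\quad-\sqrt2\,y,\quad\tfrac2{\sqrt3}(x-y)\quad(\delta=0),\qquad\qquad x,\quad-y\quad(\delta>0).$$
In all five cases, $|\zeta|\le1/\sqrt2$ on $[0,1]$, and $|u|+|1-u|\le8$ on $\mathcal D$.

**Lemma 1.** *For $k\le3m/4$, the function whose Bernstein polynomial is $\zeta^k$ has seminorm at most $2(k+1)$.*

*Proof.* Except in the third case, $\zeta^k$ is a single term $c_{ij}x^iy^j$ with $|c_{ij}|\sqrt{q_{ij}}=1$.

In the third case, regard $x$ and $y$ as independent complex variables. Put
$$a=\tfrac2{\sqrt3}(x-y),\qquad b=2(x+y),\qquad a^kb^{\lfloor k/3\rfloor}=\sum c_{ij}x^iy^j.$$
Since $x(u)+y(u)=\frac12$, this is an expansion of $\zeta^k$, of degree at most $m$.

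The ball $|x|^2+|y|^2\le\frac12$ is the set $\frac34|a|^2+\frac14|b|^2\le1$. On it we have $|a|^2\le\frac43$, and $|a^3b|\le1$ by the inequality of arithmetic and geometric means. So the polynomial is bounded by $\frac43$ on the ball.

For each $u\in[0,1]$, the torus $|x|^2=x(u)$, $|y|^2=y(u)$ lies in the ball. Cauchy's estimate gives $|c_{ij}|\sqrt{q_{ij}}\le\frac43$. The polynomial is homogeneous and so has at most $\frac43k+1$ terms. ∎

**Lemma 2.** *For $k\le3m/4$, the function $n\mapsto\zeta(n/m)^k$ has seminorm at most $2(k+1)^2e^{7k^2/m}$.*

*Proof.* Write $n=\xi_1+\dots+\xi_m$ with $\xi_l\in\{0,1\}$, so that $\zeta(n/m)=\frac1m\sum_l\zeta(\xi_l)$. Draw $k$ indices independently and uniformly from $\{1,\dots,m\}$, and let $k_l$ be the multiplicity of $l$. Expanding the $k$-th power shows that the Bernstein polynomial is
$$G(u)=\mathbb E\prod_{l=1}^m\bigl[(1-u)\zeta(0)^{k_l}+u\,\zeta(1)^{k_l}\bigr].$$

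A factor equals $1$ if $k_l=0$ and $\zeta(u)$ if $k_l=1$. Otherwise it is bounded by $8$ on $\mathcal D$. Each draw repeats an earlier index with conditional probability at most $k/m$. Hence
$$|G|\le(1+7k/m)^k\le e^{7k^2/m}\quad\text{on }\mathcal D.$$
The polynomial $G$ has degree at most $k$, and its coefficients in powers of $\zeta$ obey the same bound. Lemma 1 completes the proof. ∎

**Lemma 3.** *Fix $A>0$, and let $m$ be sufficiently large in terms of $A$. Let $P$ be holomorphic on $\Omega$ and real on $[0,1]$, with $|P|\le B\le e^{A\sqrt m}$. Then there is a real function $g$ with $\max_n|g(n)-P(n/m)|\le m^{-2}$ and $\|g\|\le C_Am^{3/2}B$.*

*Proof.* Let $\zeta_l$ be the coordinates of the one or two discs that define $\Omega$, and put $\varrho=1-1/m$. The boundary of the set $\{|\zeta_l|<\varrho\text{ for all }l\}$ lies in $\Omega$ and consists of arcs $\gamma_l\subset\{|\zeta_l|=\varrho\}$. Expanding the Cauchy kernel on each arc gives, for $u\in[0,1]$,
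$$P(u)=\sum_l\sum_{k\ge0}a_{lk}\zeta_l(u)^k,\qquad a_{lk}=\frac1{2\pi i}\int_{\gamma_l}P\,\frac{d\zeta_l}{\zeta_l^{k+1}}.$$
We have $|a_{lk}|\le B\varrho^{-k}$.

Put $R=\lceil4(A+1)\sqrt m\rceil$ and
$$g(n)=\sum_l\sum_{k\le R}(\operatorname{Re}a_{lk})\,\zeta_l(n/m)^k.$$
Since $|\zeta_l|/\varrho\le\frac34$ on $[0,1]$, the error is at most $6B(3/4)^R\le6e^{-\sqrt m}\le m^{-2}$. For large $m$, we also have $\varrho^{-R}\le2$ and $R\le3m/4$. Lemma 2 then gives
$$\|g\|\le8B(R+1)^3e^{7R^2/m}\le C_Am^{3/2}B.\qquad∎$$

## Appendix B: Interpolation by entire functions

**Lemma 4.** *Let $g$ be a bounded real sequence, let $\hat g$ be defined by (18), and let $s\ge0$. Then $\operatorname{tp}\hat g\le s$ if and only if there is an entire function $f$, real on $\mathbb R$, with $\operatorname{tp}f\le s$ and $f(n)=g(n)$ for all $n\ge0$.*

*Proof.* Write $\hat g(z)=\sum_ka_kz^k$, and put $(z)_k=z(z-1)\cdots(z-k+1)$. Comparing coefficients in $e^z\hat g(z)$ gives $g(n)=\sum_ka_k(n)_k$. Fix $s'>s$ and $\eta>0$.

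Suppose that $\operatorname{tp}\hat g\le s$. Then $|a_k|\le Ce^{s'\sqrt R}R^{-k}$ for every $R>0$. Define $f(z)=\sum_ka_k(z)_k$, and use
$$|(z)_k|\le(|z|+k)^k\le\bigl((1+\eta)|z|\bigr)^k+\bigl((1+\eta^{-1})k\bigr)^k.$$
With $R=(1+\eta)^2|z|$, the first terms contribute $O(e^{s'(1+\eta)\sqrt{|z|}})$. With $R=k^2$, the second terms contribute a finite constant. So $f$ is entire and $\operatorname{tp}f\le s$.

Conversely, suppose that $f$ is given. The coefficient $a_k$ is the divided difference of $f$ at $0,\dots,k$. It therefore equals $f^{(k)}(\xi)/k!$ for some $\xi\in[0,k]$. Cauchy's estimate gives
$$|a_k|\le Ce^{s'\sqrt R+s'\sqrt k}R^{-k}.$$
Taking $R=(1+\eta)|z|$ and summing over $k$, we obtain $\operatorname{tp}\hat g\le s'\sqrt{1+\eta}$. Let $s'\to s$ and $\eta\to0$. ∎

## Appendix C: Proof of (7) and (8)

*Upper bound in (7), and continuity.* For $s=2\operatorname{artanh}\sqrt r$, the function $(1-r)\cos^2(\frac s2\sqrt{z-1})$ is entire and $r$-admissible, and has $\operatorname{tp}=s$. It is the scaling limit of the Chebyshev construction in [6, 7].

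The function $\tau$ is nondecreasing by definition. Multiplying admissible functions gives
$$\tau\bigl(r+(1-r)r'\bigr)\le\tau(r)+2\operatorname{artanh}\sqrt{r'}.$$
Hence $\tau$ is continuous.

*Equality in (7).* Put $b=N^{-1/2}$, and let $f$ be $r'$-admissible with $\operatorname{tp}f<\pi b$. The even entire function
$$\phi(v)=\frac{2f(1+Nv^2)}{1-r'}-1$$
has exponential type less than $\pi$, and $|\phi(j)|\le1$ for $j\in\mathbb Z$. By (F1) and (F2), the odd function $\phi(v)/\sin\pi v$ is uniformly bounded on the circles $|v|=j+\frac12$. Its partial fraction expansion at $v=ib$ gives
$$\frac{1+r'}{1-r'}=\phi(ib)=\frac{\sinh\pi b}{\pi}\sum_{j\in\mathbb Z}(-1)^j\phi(j)\frac b{b^2+j^2}\le\cosh\pi b.$$
Thus $r'\le\tanh^2(\pi b/2)$. In other words, $\tau(r')\ge\pi b$ for every larger $r'$. Continuity gives the equality in (7). By monotonicity, $\tau$ is positive, and $\tau(r)\sim2\sqrt r$ as $r\to0$.

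*Upper bound in (8).* The Laguerre polynomials $L_n$ are orthonormal for $e^{-t}dt$ on $[0,\infty)$, with $L_0=1$. They satisfy [14]
$$|L_n(t)|\le e^{t/2}\quad(t\ge0),\qquad e^{-z}\sum_nL_n(t)\frac{z^n}{n!}=J_0(2\sqrt{tz}).$$

Put $g(n)=\int_0^Re^{-t}L_n(t)\,dt$. Then $\hat g(z)=\int_0^Re^{-t}J_0(2\sqrt{tz})\,dt$, so $\operatorname{tp}\hat g\le2\sqrt R$. We have $g(0)=1-e^{-R}$. For $n\ge1$, orthogonality gives $|g(n)|\le2e^{-R/2}$. Therefore $(g+2e^{-R/2})/(g(0)+2e^{-R/2})$ is $r$-admissible when $4e^{-R/2}=1-r$. Lemma 4 yields
$$\tau(r)\le\sqrt{8\log\frac4{1-r}}.$$

*Lower bound in (8).* Let $f$ be $r$-admissible with $\operatorname{tp}f=s<\infty$, and put $g(z)=f(z)\sin^2(\sqrt z)/z$. Then $g(0)=1$, and $|g(n)|\le(1-r)/n$ for $n\ge1$. By Lemma 4, $\operatorname{tp}\hat g\le s+2$.

The series $\Psi=\sum_ng(n)L_n$ converges in $L^2(e^{-t}dt)$. Parseval's identity gives $\hat g(z)=\int_0^\infty e^{-t}\Psi(t)J_0(2\sqrt{tz})\,dt$. For $v\in\mathbb R^2$, this reads
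$$\hat g(v_1^2+v_2^2)=\frac1{4\pi}\int_{\mathbb R^2}e^{-|\xi|^2/4}\,\Psi(|\xi|^2/4)\,e^{i\xi\cdot v}\,d\xi.$$

The Paley–Wiener theorem states that an $L^2$ function vanishes outside the ball of radius $a$ if its Fourier transform extends to an entire function of exponential type at most $a$. The left side above is entire on $\mathbb C^2$, of exponential type at most $s+2$. Hence $\Psi(t)=0$ for almost all $t>R:=(s+2)^2/4$, and
$$e^{-R}=\int_R^\infty e^{-t}(\Psi(t)-1)^2\,dt\le\sum_{n\ge1}g(n)^2\le2(1-r)^2.$$
Thus $(s+2)^2\ge8\log\frac1{1-r}-4\log2$, which completes the proof of (8).
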